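\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{charter}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\Ow}{\mathcal O_{\mathbf w}}

\title{\bfseries Fractional Knapsack using Comparison Oracles:\\
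A Short Proof and an Optimal Query Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of learning the item values of a fractional knapsack
instance from an oracle that compares the optimal solutions at two chosen price
vectors. Barat, Barman, Das, and Midigeshi~\cite{BBDM26} proved that the values
can be found, up to scale, in polynomial time with $O(n\log(1/\delta)+B^2)$
queries, for $n$ items, capacity $B$, and values on a grid of width $\delta$.

We give a short proof of this theorem. Price every item at $B/(n-1)$, so that any
$n-1$ items fill the knapsack exactly, and then raise the price of a single item.
The factor at which that item leaves the knapsack is its value divided by the
smallest value. Hence one binary search per item recovers the instance, and the
analysis needs a single lemma.

The resulting algorithm is deterministic and makes $O(n\log(1/\delta))$ queries.
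This removes the $B^2$ term and matches the lower bound of~\cite{BBDM26}, both
for fractional knapsack and for packing linear programs.
\end{abstract}

\section{Introduction}

A packing linear program describes an agent who spends limited resources so as to
gain as much value as possible. An observer may be able to set the constraints
that the agent faces without knowing what the agent values. If the observer sees
the agent's solutions, then learning the objective is a problem of revealed
preferences~\cite{ACD+15,BDM+14}. Barat, Barman, Das, and
Midigeshi~\cite{BBDM26} asked what can be learned from much weaker feedback: the
observer proposes two sets of constraints and is told only which one leads to the
larger optimal solution, as measured by a hidden positive weighting of the
coordinates.

The central case is fractional knapsack. A buyer with budget $B$ has unknown
values $\bv\in(0,1]^n$, all multiples of $\delta$, for $n$ divisible items, and a
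seller compares the bundles bought at two price vectors in $[0,1]^n$. Since prices
are capped, a large budget can hide the values, and the problem is posed for $B$
slightly below $(n-1)v_{\min}/v_{\max}$ or smaller
(Definition~\ref{def:kco}). The main theorem of~\cite{BBDM26} (Theorem~1 there)
states that $\bv$ can then be recovered up to scale, in polynomial time, with
$O(n\log(1/\delta)+B^2)$ queries.

\medskip
\noindent\textbf{Our Results.}
We give a short proof of this theorem, and the proof yields a stronger statement
(Theorem~\ref{thm:main}). Our algorithm makes at most
$n\lceil 1+3\log_2(1/\delta)\rceil$ queries, with no dependence on $B$. It uses no
randomness and allows items of equal value.

For $n\ge3$ and $\delta<1/(6n^2)$, even randomized algorithms need
$\Omega(n\log(1/\delta))$ queries, for knapsack as well as for packing linear
programs~\cite[Theorems~25 and~27]{BBDM26}. In this range, our upper bounds
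(Theorem~\ref{thm:main} and Corollary~\ref{cor:packing}) close the gap left in
that work: both problems have query complexity $\Theta(n\log(1/\delta))$.

\medskip
\noindent\textbf{Our Techniques.}
The algorithm of~\cite{BBDM26} starts with all prices equal to $1$. It first
sorts the items into packed, fractional, and unpacked ones, and then learns the
unpacked items by making them cheaper. A packed item cannot be made more
expensive, as its price is already at the cap. The packed items are therefore
handled in a third phase, by an induction in order of value. Each step builds
three-level ``triad prices'' from the values found so far, extracts the next
value, and then searches for the item that has it. This last search causes the
$B^2$ term. The analysis of the three phases takes over twenty pages.

We start instead from the uniform price $c=B/(n-1)$ and multiply the price of one
item $i$ by a factor $\alpha>1$. The other items cost exactly $B$ in total, so
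item $i$ is left out precisely when it comes last in the greedy order. The switch
occurs at $\alpha=v_i/v_{\min}$. At that point the price of $i$ is
$c\,v_i/v_{\min}$, and the assumed bound on $B$ says that this is at most $1$.
Thus every item can be priced out of the knapsack within the cap, and all the
switching points are measured in the same unit, $v_{\min}$. No classification of
the items and no induction is needed, and we do not have to know in advance which
item has the least value.

\medskip
\noindent\textbf{Additional Related Work.}
Learning a ratio of values by binary search on one price is an idea from the
revealed-preference algorithms of Amin et al.~\cite{ACD+15} and Balcan et
al.~\cite{BDM+14}, in which the purchased bundle is visible. The former, like the
algorithm of~\cite{BBDM26}, begins at the all-ones prices and treats the most
valuable items inductively. The latter may choose the budget, and makes it so
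small that only the first item in the greedy order is bought.

We take two ideas from~\cite{BBDM26}, which contains the only earlier proof of
the theorem that we know of. One is to test whether an item is packed by changing
its price too little to disturb the greedy order (Lemma~15 there); we prove the
case that we need directly. The other is to finish by rounding with continued
fractions. Finding a fraction through threshold tests is itself a classical
problem~\cite{Pap79,KM03}. Our contribution is the base price $B/(n-1)$, with
which these ideas suffice.

\section{Notation and Preliminaries}
\label{sec:prelim}

We use the model of~\cite{BBDM26}. Items $i\in[n]$ have values $v_i\in(0,1]$, the
smallest and largest of which are $v_{\min}$ and $v_{\max}$. For prices
$\bp\in[0,1]^n$, the \emph{greedy order} lists the items by decreasing $v_i/p_i$,
with ties resolved by a fixed, unknown ranking. Filling a knapsack of capacity $B$
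in this order gives an optimal solution $\bx^*(\bp)$ of
$\max\{\bv^\top\bx : \bx\in[0,1]^n,\ \bp^\top\bx\le B\}$. For a fixed, unknown
$\bw\in\mathbb R^n_{>0}$, the comparison oracle answers a query
$\bp,\bq\in[0,1]^n$ with
\[
\Ow(\bp,\bq)=\operatorname{sign}\bigl(\bw^\top\bx^*(\bp)-\bw^\top\bx^*(\bq)\bigr).
\]

\begin{definition}[Knapsack using Comparison Oracle (KCO)~\cite{BBDM26}]
\label{def:kco}
We are given $n$, $\delta\in(0,1)$, $B$, and access to $\Ow$. The hidden values
are promised to be distinct integer multiples of $\delta$ and to satisfy
\[
0<B\le(n-1)\left(\frac{v_{\min}}{v_{\max}}-\frac{\delta^2}{n^2}\right).
\]
The goal is to output a positive multiple of $\bv$.
\end{definition}

Polynomial time means polynomial in $n$, $\log(1/\delta)$, and the bit length of
the input.\footnote{If $B$ is an arbitrary real number, count arithmetic
operations on it at unit cost. We use $B$ only to form prices and to compare them
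with $1$.} We write $\mathbf 1_n$ for the all-ones vector and $\mathbf e_i$ for
the $i$th unit vector.

All the prices we use are positive. For such prices, with greedy order $\prec$,
the greedy rule reads
\[
x^*_j(\bp)=\min\Bigl\{1,\ \frac1{p_j}\max\Bigl\{0,\ B-\sum_{h\prec j}p_h\Bigr\}\Bigr\}.
\]
For a fixed order, the right-hand side is nonincreasing in every price. Also, the
rule leaves capacity unused only if it runs out of items. We record these two
facts.
\begin{itemize}
\item[(G1)] If $\bp\le\bq$ coordinatewise and the two have the same greedy order,
then $\bx^*(\bp)\ge\bx^*(\bq)$ coordinatewise.
\item[(G2)] If $\sum_j p_j\ge B$, then $\bp^\top\bx^*(\bp)=B$.
\end{itemize}

The only outside result in the proof of our main theorem is the textbook method
of rounding by continued fractions.

\begin{proposition}[{\cite[Corollary~6.3a]{Sch86}}]
\label{prop:rounding}
Given a rational number $z$ and a positive integer $N$, there is at most one
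rational number $a/b$ with $1\le b\le N$ and $|z-a/b|<1/(2N^2)$. If it exists, it
can be found in time polynomial in the bit lengths of $z$ and $N$.
\end{proposition}

\section{Fractional Knapsack using Comparison Oracle}
\label{sec:knapsack}

In this section we prove the following theorem.

\begin{theorem}
\label{thm:main}
There is a deterministic polynomial-time algorithm for KCO that outputs
$\bv/v_{\min}$ after at most $n\lceil1+3\log_2(1/\delta)\rceil$ comparison
queries. It remains correct if values may repeat and the capacity satisfies only
$0<B\le(n-1)\,v_{\min}/v_{\max}$.
\end{theorem}

Note that $B>0$ forces $n\ge2$. A KCO instance thus has two distinct values, so
$\delta\le1/2$ and the query bound is $O(n\log(1/\delta))$. In particular,
Theorem~\ref{thm:main} implies~\cite[Theorem~1]{BBDM26}.

Throughout the section we assume only the weaker hypotheses of the theorem, and
we set
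\[
c\coloneqq\frac{B}{n-1},\qquad
N\coloneqq\lfloor1/\delta\rfloor,\qquad
M\coloneqq2N^2,\qquad
r_i\coloneqq\frac{v_i}{v_{\min}}\quad(i\in[n]).
\]
Every ratio $v_i/v_j$ is a quotient of two integers in $\{1,\dots,N\}$. This and
the bound on $B$ give
\begin{equation}
\label{eq:range}
1\le r_i\le N\qquad\text{and}\qquad c\,r_i\le1\qquad\text{for all } i\in[n].
\end{equation}
Section~\ref{sec:test} shows how to compare $r_i$ with a threshold using at most
one query. Section~\ref{sec:proof} then finds $r_i$ by binary search.

\subsection{Testing a Scaled Value against a Threshold}
\label{sec:test}

For $\alpha\ge1$, let $\bp^i(\alpha)$ be the vector in which item $i$ has price
$c\alpha$ and every other item has price $c$. It lies in $[0,1]^n$ whenever
$c\alpha\le1$.

\begin{lemma}
\label{lem:test}
Let $i\in[n]$, let $k\ge M$ be an integer, and put
\[
s\coloneqq\frac kM+\frac1{3MN},\qquad t\coloneqq\frac kM+\frac2{3MN}.
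\]
Then $r_i>k/M$ if and only if $ct\le1$ and
$\Ow\bigl(\bp^i(s),\bp^i(t)\bigr)\ne0$.
\end{lemma}

\begin{proof}
\textbf{Case I:} $r_i\le k/M$. If $ct>1$ there is nothing to show, so suppose
$ct\le1$. For $\alpha\in\{s,t\}$ we have $\alpha>r_i$, that is,
$v_i/(c\alpha)<v_{\min}/c$. Hence item $i$ comes last in the greedy order of
$\bp^i(\alpha)$. The other items cost $(n-1)c=B$ in total, so both solutions equal
$\mathbf 1_n-\mathbf e_i$ and the oracle returns $0$.

\medskip
\noindent\textbf{Case II:} $r_i>k/M$. A fraction $a/b>k/M$ with $1\le b\le N$
exceeds $k/M$ by $(aM-bk)/(bM)\ge1/(MN)$. Therefore
\begin{equation}
\label{eq:gap}
v_i/v_j\notin(k/M,\ t\,]\qquad\text{for all } j\in[n].
\end{equation}
In particular $r_i>t>1$, and \eqref{eq:range} gives $ct<1$. Write
$\bx\coloneqq\bx^*(\bp^i(s))$ and $\by\coloneqq\bx^*(\bp^i(t))$.

Under $\bp^i(\alpha)$, item $i$ precedes an item $j\ne i$ if $v_i/v_j>\alpha$ and
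follows it if $v_i/v_j<\alpha$. By~\eqref{eq:gap}, the same strict inequality
holds for $\alpha=s$ and for $\alpha=t$. No other price changes, so the two greedy
orders agree, and (G1) gives $\bx\ge\by$.

Since $r_i>t>1$, a least-valued item is different from $i$ and comes after $i$ in
this order. The items before $i$ therefore cost at most $(n-2)c<B$, and so
$y_i>0$. Applying (G2) to both price vectors,
\[
\bp^i(s)^\top\by\;=\;B-c(t-s)\,y_i\;<\;B\;=\;\bp^i(s)^\top\bx .
\]
Thus $\bx\ne\by$. As $\bx\ge\by$ and $\bw$ is positive, we get
$\bw^\top\bx>\bw^\top\by$, and the oracle returns $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Algorithm~\ref{alg:main} uses this test to compute $\lceil Mr_i\rceil$ for each
item, and then rounds.

\begin{algorithm}[ht]
\caption{Recovering the scaled values of all items}
\label{alg:main}
\begin{algorithmic}[1]
\Require $n$, $\delta$, $B$, and access to the oracle $\Ow$.
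\Ensure The vector $\bv/v_{\min}$.
\For{each item $i\in[n]$}
  \State Set $L\gets M$ and $H\gets MN$.
  \While{$L<H$}
    \State Set $k\gets\lfloor(L+H)/2\rfloor$, and define $s,t$ as in
           Lemma~\ref{lem:test}.
    \If{$ct\le1$ and $\Ow(\bp^i(s),\bp^i(t))\ne0$}
       \Comment{no query is made if $ct>1$}
       \State $L\gets k+1$
    \Else
       \State $H\gets k$
    \EndIf
  \EndWhile
  \State Find the fraction $\widehat v_i$ with denominator at most $N$ and
         $|H/M-\widehat v_i|<1/(2N^2)$.
\EndFor
\State \textbf{Return} $(\widehat v_1,\dots,\widehat v_n)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A query is made only when $ct\le1$, so all queried prices lie in $[0,1]$. Fix an
item $i$. By~\eqref{eq:range}, we have $L\le\lceil Mr_i\rceil\le H$ at the start.
By Lemma~\ref{lem:test}, the test in the loop succeeds exactly when
$\lceil Mr_i\rceil\ge k+1$, so every iteration preserves these inequalities. The
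loop therefore ends with $H=\lceil Mr_i\rceil$, and
\[
0\le\frac HM-r_i<\frac1M=\frac1{2N^2}.
\]
Since $r_i$ has denominator at most $N$, Proposition~\ref{prop:rounding} finds
$\widehat v_i=r_i$.

Each binary search runs over at most $MN=2N^3$ integers. It thus takes at most
$\lceil\log_2(2N^3)\rceil\le\lceil1+3\log_2(1/\delta)\rceil$ iterations, with at
most one query in each. Every price is $c$ times a fraction of $O(\log(2N))$ bits,
and the rounding takes polynomial time. Summing over the $n$ items gives the
stated query and time bounds.
\end{proof}

\begin{remark}
The grid is used only to ensure that each $v_i/v_j$ has numerator and denominator
at most $N$. So, as in~\cite{BBDM26}, any known positive lower bound on $\delta$
can take the place of $\delta$ in the algorithm and in its query bound.
\end{remark}

\section{Packing Linear Programs and Profit Maximization using Comparison Oracle}
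\label{sec:packing}

Both applications in~\cite{BBDM26} call the knapsack algorithm as a subroutine,
and both inherit the improved bound.

In the packing problem, a vector $\mathbf b\in\mathbb R^m_{>0}$ is known, and a
query is a pair of matrices $\mathbf P,\mathbf Q\in[0,1]^{m\times n}$. The answer
is the sign of $\bw^\top\bx^*(\mathbf P)-\bw^\top\bx^*(\mathbf Q)$, where
$\bx^*(\mathbf P)$ is a maximizer of $\bv^\top\bx$ over
$\{\bx\in[0,1]^n:\mathbf P\bx\le\mathbf b\}$, selected by a fixed, unknown rule.
The promise and the goal are those of Definition~\ref{def:kco}, with
$B=\min_h b_h$.

\begin{corollary}
\label{cor:packing}
The packing problem has a deterministic polynomial-time algorithm that makes
$O(n\log(1/\delta))$ comparison queries.
\end{corollary}

\begin{proof}
We apply the reduction of~\cite[Theorem~26]{BBDM26}. Choose a row $h$ with $b_h=B$
and run Algorithm~\ref{alg:main}, replacing each price vector $\bp$ by the matrix
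that has $\bp$ in row $h$ and zeros elsewhere. The resulting program is the
knapsack problem at prices $\bp$. The values are distinct, and neither $s$ nor $t$
is a fraction with denominator at most $N$, so no two items have the same
value-to-price ratio. The optimum is therefore unique and equals $\bx^*(\bp)$.
Hence the algorithm receives the answers of the knapsack oracle, and
Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
The profit-maximization algorithm of~\cite[Theorem~28]{BBDM26} consults the oracle
only to recover the value ratios. It then computes prices offline,
following~\cite{ACD+15}. With Algorithm~\ref{alg:main} as its first step, it also
makes $O(n\log(1/\delta))$ queries.
\end{remark}

\section{Conclusion and Future Work}

At the uniform price $B/(n-1)$, recovering a knapsack objective from comparisons
splits into $n$ separate binary searches. No search uses the outcome of another,
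so they can run in parallel, in $O(\log(1/\delta))$ rounds of at most $n$ queries.
This bears on the question about adaptivity raised in~\cite{BBDM26}; we leave open
the best trade-off between rounds and queries. Another question concerns
capacities above $(n-1)v_{\min}/v_{\max}$. Recovery is then impossible in
general~\cite[Appendix~B]{BBDM26}, and one may ask whether $O(n\log(1/\delta))$
queries suffice to find all the value ratios that the oracle does determine.

\end{document}
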